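# The Price of a Random Horizon in Multiple Last-Success Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matsui–Ano lower bound for the odds problem with $m$ selections equals the limiting value of the $m$-choice secretary problem with a known horizon. We ask how many extra selections restore this value when the horizon is random with a known law. The number of observations tends to infinity before $m$ does, and $U\in(0,\infty)$ is the scaling limit of the horizon.

A bounded number of extra selections suffices if $E[U^{-1}]$ and $E[U^{e-1}\log^+U]$ are finite, and only if $E[U^{-1}]$ and $E[U^{e-1}\sqrt{\log^+U}]$ are finite. Both conditions are sharp. The first is necessary under the Presman–Sonin unimodality condition, and it is necessary for threshold rules under every law. The second is sufficient when $\log U$ takes values in $\{2,4,8,\ldots\}$. This yields a horizon for which the best threshold rule exceeds the optimal miss probability by a factor tending to infinity.

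A uniform horizon costs $(e-1)\log m+O(1)$ extra selections, and Ano's constants for that model satisfy $\widehat C_m=m/e+\frac5{2e}\log m+O(1)$. The sufficient condition also gives a nonasymptotic bound for independent trials that begin with a success.

*Keywords:* multiple stopping; odds problem; secretary problem; random horizon; threshold rule.

*2020 Mathematics Subject Classification:* 60G40; 62L15; 60G50.

## 1 Introduction

In a last-success problem, a decision maker observes Bernoulli trials in order and tries to select the final success. For independent trials and a known horizon, the secretary problem is asymptotically the hardest case, provided that some success is sufficiently likely. Bruss [7] proved this for one selection, and Matsui and Ano [12] proved it for $m$ selections. The limiting winning probability is $\sum_{k\le m}e^{-C_k}$, where the constants $C_1=1$, $C_2=3/2$, $C_3=47/24,\ldots$ go back to Gilbert and Mosteller [9].

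Less is known when the horizon is random. Presman and Sonin [14] found that the optimal rule need not have threshold form, and gave a unimodality condition under which it does. With one selection, no positive winning probability can be guaranteed over all horizon laws [1]. Kurushima and Ano [11] extended the threshold theorem to several selections. Ano [3] then solved the secretary problem with a uniform horizon for every fixed $m$. Its limiting value is $\sum_{k\le m}\widehat C_ke^{-\widehat C_k}$, for recursively defined constants $\widehat C_k$. The recent papers [4] and [10] treat full-information models and finite-horizon corrections, respectively, also for fixed $m$.

We study how far the known-horizon bound extends to random horizons. Let $\varepsilon_m(U)$ be the limiting least miss probability when the rescaled horizon converges to $U$. Put $\varepsilon_m=1-\sum_{k\le m}e^{-C_k}$. The *price* of the horizon is
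$$
r_m(U):=\min\{r\ge0:\varepsilon_{m+r}(U)\le\varepsilon_m\}.
$$

Theorem 2.1 gives a necessary and sufficient condition, valid for every law on $(0,\infty)$, for the price to stay bounded as $m\to\infty$. We compare this condition with the moment conditions
$$
E[U^{-1}]+E\bigl[U^{e-1}(\log^+U)^\theta\bigr]<\infty. \tag{$\mathrm M_\theta$}
$$
Condition $(\mathrm M_1)$ is sufficient and $(\mathrm M_{1/2})$ is necessary. The former is exact under the Presman–Sonin condition, and the latter is exact on a family of lacunary laws (Theorem 2.4). Within the class of threshold rules, $(\mathrm M_1)$ is exact for every law (Theorem 2.5). Without unimodality, the threshold rules of [3, 11] can therefore lose an unbounded factor in miss probability, however their thresholds are chosen (Example 1).

The baseline for these comparisons is $\varepsilon_m\asymp m^{-3/(2e)}e^{-m/e}$. For a single common threshold, Ortiz-Angel and Soto [13] obtained an error term of order $m^{-1/(2e)}e^{-m/e}$. The coefficient $3/2$ is an instance of Bramson's logarithmic delay [5], and the recursion for $C_k$ is closely related to the solvable Fisher–KPP equation of Brunet and Derrida [6]. We prove the baseline along the way, but our contribution is the effect of the horizon.

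The logarithmic moment in $(\mathrm M_1)$ is analogous to Bramson's condition on initial data. Here, however, the horizon law determines an obstacle in the equation as well as the initial condition. The obstacle is responsible for the moment $E[U^{-1}]$ and for the exponent $1/2$.

Section 3 returns to Bernoulli trials. It gives a finite-sample form of the sufficient condition and classifies the horizon distributions considered in [3]. All our lower bounds on the miss probability concern the limit in which the number of observations tends to infinity first. We determine orders of magnitude and do not identify leading constants.

## 2 Multiple Stopping with a Random Horizon

### 2.1 The Poisson problem

Let $U$ take values in $(0,\infty)$, and put $Y=-\log U$. The points of a rate-one Poisson process on $\mathbb R$, independent of $Y$, are inspected in decreasing order until $Y$ is reached. The *target* is the smallest point above $Y$. The decision maker knows the law of $U$ and has $m$ rights to select a point when it is inspected.

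Let $\varepsilon_m(U)$ be the infimum of the probability that the target is not selected. Multiplying $U$ by a constant translates the time axis and leaves $\varepsilon_m(U)$ unchanged. Lemma 3.1 identifies this problem as the limit of the secretary problem.

No decision is made after $Y$. Hence a rule can be regarded as a function of the Poisson process alone, continued over the whole line. A point selected at $t$ is the target with conditional probability
$$
f(t):=e^{-t}A(t),\qquad A(t):=E[e^Y;\,Y\le t].
$$
The function $A$ is nondecreasing, $A(\infty)=E[U^{-1}]$, and $\int f=1$. The winning probability is the expected sum of $f$ over the selected points. The miss probability is the expected sum over the rejected points.

The quantities $d_j$ in the Presman–Sonin condition [3, Section 3.2] are the successive differences of the discrete analogue of $f$. In the present setting, that condition therefore reads: *$f$ is unimodal*.

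Let $v_k(t)$ be the optimal expected reward from the points below $t$ with $k$ rights, and let $v_0=0$. Conditioning on the first point, as in [3, Lemma 3.1], gives
$$
v_k(t)=\int_{-\infty}^te^{s-t}\max\{f(s)+v_{k-1}(s),\,v_k(s)\}\,ds .
$$
Thus $v_k'=(f+v_{k-1}-v_k)^+$ almost everywhere. Since $f$ is integrable, $v_k(-\infty)=0$ and $v_k(\infty)=1-\varepsilon_k(U)$. Put
$$
\Delta_k:=e^t(v_k-v_{k-1}),\qquad h_0:=A,\qquad h_k:=\min\{A,\Delta_k\}\quad(k\ge1).
$$
Then $v_k'=e^{-t}(A-h_k)$, so
$$
\varepsilon_m(U)=\int_{\mathbb R}e^{-t}h_m(t)\,dt. \tag{1}
$$
Moreover, $\Delta_k'=\Delta_k-h_k+h_{k-1}\ge h_{k-1}$. Writing $\mathcal Ig(t)=\int_{-\infty}^tg$, we obtain
$$
\Delta_k\ge\mathcal Ih_{k-1},\qquad
h_k(t)\ge\min\Bigl\{A(t),\ \Delta_k(0)+\int_0^th_{k-1}\Bigr\}\quad(t\ge0). \tag{2}
$$
These relations require no assumption on the shape of the stopping regions.

**Threshold rules.** Given real numbers $c_1\le\cdots\le c_m$, the *threshold rule* selects a point $t$, when $k$ rights remain, if and only if $t\le c_k$. The ordering is no restriction, since replacing $c_k$ by $\min_{j\ge k}c_j$ does not change such a rule.

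Its values $u_k$ satisfy $u_k'=\mathbf 1_{\{t\le c_k\}}(f+u_{k-1}-u_k)$. Put $H_0=A$. For $k\ge1$, let $H_k=e^t(u_k-u_{k-1})$ on $(-\infty,c_k]$ and $H_k=A$ on $(c_k,\infty)$. The preceding calculation gives
$$
u_k'=e^{-t}(A-H_k),\qquad H_k'=H_{k-1}\ \text{ on }(-\infty,c_k). \tag{3}
$$
Hence $H_k=\mathcal IH_{k-1}$ on $(-\infty,c_k]$, and the miss probability is $\int e^{-t}H_m\,dt$. We write $\varepsilon^{\rm thr}_m(U)$ for its infimum over the thresholds.

**Known horizon.** For $U=1$, write $h_k^\circ$ for $h_k$. By [3, Lemma 3.2], we have $\varepsilon_m(1)=\varepsilon_m$, the sequence $(C_k)$ is increasing, and for $t\ge0$,
$$
h_k^\circ(t)=\min\Bigl\{1,\int_0^th^\circ_{k-1}\Bigr\}=\int_0^{t\wedge C_k}h^\circ_{k-1},\qquad h_k^\circ(C_k)=1. \tag{4}
$$

### 2.2 The order of the miss probability

Suppose that $k$ rights remain at time $0$. The least probability that the target is negative and is missed is
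$$
\ell_k:=\int_{-\infty}^0f-v_k(0).
$$
Define
$$
L:=\sum_{k\ge0}(k+1)e^k\ell_k,\qquad \rho_m:=(m+1)^{-3/(2e)}e^{-m/e}.
$$

Let $X$ be the number of points in $(Y,0)$. Given $U$, it is Poisson with mean $\log^+U$. The *greedy* rule selects the first $k$ points below $0$ and has loss $P(X>k)$. Therefore $\ell_k\to0$, and
$$
L\le\sum_{k\ge0}(k+1)e^kP(X>k)\le E[Xe^X]=e\,E[U^{e-1}\log^+U]. \tag{5}
$$
This is where the exponent $e-1$ enters. Since $\ell_k=\sum_{j>k}\Delta_j(0)$, we also have
$$
L\le\sum_{j\ge1}je^j\Delta_j(0). \tag{6}
$$

We write $x_m\asymp y_m$ if the ratio lies between two positive constants, which may depend on the law of $U$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the parameter $\beta$ or $\gamma$, when one is present.

**Theorem 2.1.** *Scale $U$ so that $P(U\ge1)>0$.*

1. *If $E[U^{-1}]<\infty$ and $L<\infty$, then $\varepsilon_m(U)\asymp\rho_m$ and $r_m(U)$ is bounded.*
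2. *Otherwise, $\varepsilon_m(U)/\rho_m\to\infty$ and $r_m(U)\to\infty$.*
3. *If $L<\infty$ and $A(t)\asymp t^\gamma$ as $t\to\infty$ for some $\gamma>0$, then*
$$
\varepsilon_m(U)\asymp m^{\gamma(1-1/e)}\rho_m,\qquad r_m(U)=\gamma(e-1)\log m+O(1).
$$

We bound the miss probability from above in Section 2.3 and from below in Section 2.4, and then assemble the proof.

### 2.3 An upper bound

Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process of rate $e$ on $(0,\infty)$. Put $S_0=0$ and $S_i=T_i-i/e$. The following ballot estimate is of a standard type. Its proof uses a stopping argument of the kind found in [8] and the usual division of a walk into three parts; see [2].

**Lemma 2.1.** *Let $x,\beta\ge0$, and let $(a_i)$ be nondecreasing with $a_i\le x+\beta\log(i+1)$. Put $E_n=\{S_i\le a_i,\ 1\le i\le n\}$. Then*
$$
P(E_n)\le\frac{K(1+x)}{\sqrt{n+1}},
$$
*and, for $n\ge1$ and $z\ge0$,*
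$$
P(E_n,\ a_n-S_n\in dz)\le K(1+x)(1+z)\,n^{-3/2}\,dz .
$$

**Proof.** For the first bound, we may assume $a_i=x+\beta\log(i+1)$. Let $\tau$ be the first $i$ with $S_i>a_i$. By lack of memory, the overshoot at $\tau$ has conditional mean $1/e$. Since $E[S_{\tau\wedge n}]=0$,
$$
E[a_n-S_n;\,\tau>n]\le E[a_{\tau\wedge n}]+\frac1e\le x+1+\beta\sum_{i=0}^{n-1}\frac{P(\tau>i)}{i+1}.
$$
The left side is at least $E[S_n^-;\tau>n]$. Both $S_n^-$ and $\mathbf 1_{\{\tau>n\}}$ are nonincreasing functions of the independent increments, so Harris' inequality shows that they are positively correlated. The central limit theorem gives $E[S_n^-]\ge\kappa\sqrt{n+1}$ for $n\ge1$. Thus $y_n:=\sqrt{n+1}\,P(\tau>n)$ satisfies
$$
y_n\le K(1+x)+K\sum_{i<n}(i+1)^{-3/2}y_i .
$$
The discrete Gronwall inequality proves the first bound.

The same argument applies to $-S$, whose overshoots are at most $1/e$. It gives
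$$
P(-S_i\le z,\ i\le n)\le K(1+z)/\sqrt{n+1}.
$$

For the second bound, let $r=\lfloor n/3\rfloor$. If $E_n$ holds and $S_n=a_n-z$, then $E_r$ holds and $S_{n-i}-S_n\le z$ for all $i\le r$. These conditions involve only the first $r$ and the last $r$ increments, respectively. The sum of the other $n-2r$ increments is independent of them, and it has a shifted gamma density bounded by $K/\sqrt n$. Multiplying the three bounds completes the proof. ∎

**Proposition 2.2.** *Let $\gamma\ge0$, and suppose that $A(t)\le A_*(1+t)^\gamma$ for $t\ge0$. Above time $0$, use the thresholds*
$$
c_k=\frac ke+\beta\log(k+1),\qquad \beta:=\frac{\gamma+3/2}{e}.
$$
*If $k$ rights remain at time $0$, continue with a rule whose loss below $0$ is $\bar\ell_k$. Put $\bar L=\sum_{k\ge0}(k+1)e^k\bar\ell_k$. With $m\ge1$ rights, the miss probability is at most*
$$
K(A_*+\bar L)\,(m+1)^{\gamma(1-1/e)}\rho_m .
$$
*In particular, $\varepsilon_m(U)$ satisfies this bound with $L$ in place of $\bar L$.*

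**Proof.** *Step 1. Expansion of the loss.* Let $u_k$ be the values of this rule, and define $H_k$ from them as before. The relations (3) hold for $t>0$, and $H_k(0)=\bar\ell_{k-1}-\bar\ell_k\le\bar\ell_{k-1}$. The miss probability equals
$$
\bar\ell_m+\int_0^{c_m}e^{-t}H_m(t)\,dt+\int_{c_m}^\infty e^{-t}A(t)\,dt. \tag{7}
$$

With $c_0=0$ and $\delta_0$ the unit mass at $0$, define the measures
$$
\nu_j(ds):=\bar\ell_j\,\delta_0(ds)+A(s)\mathbf 1_{(c_j,c_{j+1}]}(s)\,ds .
$$
For $0\le t\le c_k$, integrating (3) gives $H_k(t)\le\nu_{k-1}[0,t]+\int_0^{t\wedge c_{k-1}}H_{k-1}$. By iteration,
$$
H_m(t)\le\sum_{j=0}^{m-1}\int g_j(s,t)\,\nu_j(ds),\qquad 0\le t\le c_m. \tag{8}
$$
Here $g_j(s,t)$ is the volume of
$$
\{s\le t_{j+1}\le\cdots\le t_{m-1}\le t:\ t_i\le c_i\text{ for all }i\},
$$
and $g_{m-1}(s,t)=\mathbf 1_{\{s\le t\}}$.

*Step 2. Estimate of the volumes.* Put $n=m-j$ and $z=c_m-t$. The density of $s+T_n$ on the event $\{s+T_i\le c_{j+i},\ 1\le i\le n\}$ is $e^{n-e(t-s)}g_j(s,t)$.

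The sequence $a_i=c_{j+i}-s-i/e$ is nondecreasing and is at most $(c_j-s)^++\beta\log(i+1)$. Since $e^{et-m}=(m+1)^{\gamma+3/2}e^{-ez}$, Lemma 2.1 yields, for almost every $t$,
$$
g_j(s,t)\le K(1+z)e^{-ez}\,\frac{(m+1)^{\gamma+3/2}}{(m-j)^{3/2}}\,\bigl(1+(c_j-s)^+\bigr)e^{j-es}.
$$
Integrate the factor $(1+(c_j-s)^+)e^{j-es}$ against $\nu_j$. The atom contributes at most $K(j+1)e^j\bar\ell_j$. The absolutely continuous part contributes at most $KA_*(j+1)^{-3/2}$.

*Step 3. Summation.* We have $\sum_{j<m}(j+1)^{-3/2}(m-j)^{-3/2}\le K(m+1)^{-3/2}$. Hence the absolutely continuous parts, together with the atoms for $j\le m/2$, contribute to (8) at most
$$
K(A_*+\bar L)(m+1)^\gamma(1+z)e^{-ez}.
$$
Their contribution to (7) is at most $K(A_*+\bar L)(m+1)^\gamma e^{-c_m}$. The last term of (7) obeys the same bound, and $e^{-c_m}=(m+1)^{-\gamma/e}\rho_m$.

For the remaining atoms, use $g_j(0,t)\le t^{n-1}/(n-1)!$, whose integral against $e^{-t}$ is at most one. Together with $\bar\ell_m$, they contribute at most
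$$
\sum_{j>m/2}\bar\ell_j\le\bar Le^{-m/2}\le K\bar L\rho_m .
$$
This proves the bound. The last assertion follows by taking continuation rules that are arbitrarily close to optimal. ∎

### 2.4 Lower bounds

We compare (2) with a linear recursion cut off at a straight barrier. For $b>0$ and $0\le j\le k$, let $V_{j,k}$ be the volume of
$$
\{0\le t_{j+1}\le\cdots\le t_k:\ t_i\le ib\text{ for all }i\},
$$
with $V_{k,k}=1$. Put $V_k=V_{0,k}$. Given $w_0,w_1,\ldots\ge0$, define for $t\ge0$
$$
\Phi_0(t)=w_0,\qquad \Phi_k(t)=w_k+\int_0^{t\wedge kb}\Phi_{k-1}. \tag{9}
$$
Each $\Phi_k$ is nondecreasing. For $t\ge kb$ it equals
$$
F_k:=\sum_{j\le k}w_jV_{j,k}.
$$
In particular, $\int_0^\infty e^{-t}\Phi_m\,dt\ge F_me^{-mb}$. The volume formula below is classical; see [15].

**Lemma 2.2.** *We have*
$$
V_{j,k}=\frac{j+1}{k+1}\,\frac{((k+1)b)^{k-j}}{(k-j)!}\le\frac{(kb)^{k-j}}{(k-j)!}. \tag{10}
$$
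*The sequence $(V_k)$ is log-convex, and $V_k\asymp(eb)^k(k+1)^{-3/2}$ with absolute constants.*

*Suppose that $b=b_m$ is chosen so that $V_m=M_m$, where $\inf_mM_m>0$ and $\log M_m=O(\log m)$. Then, for all large $m$ and with an absolute constant $\kappa$,*
$$
0\le\log(eb)=O\Bigl(\frac{\log m}m\Bigr),\qquad e^{-mb}\ge\kappa M_m^{-1/e}\rho_m. \tag{11}
$$

**Proof.** For $x\ge0$, let $P_n(x)$ be the volume of $\{0\le t_1\le\cdots\le t_n:t_i\le x+ib\}$. Integrating over $t_1$ gives $P_n(x)=\int_0^{x+b}P_{n-1}$. By induction,
$$
P_n(x)=\frac{(x+b)(x+(n+1)b)^{n-1}}{n!}.
$$
Taking $x=jb$ gives the equality in (10). The inequality holds because every coordinate is at most $kb$.

The ratio $V_k/V_{k-1}=b(1+1/k)^{k-1}$ increases with $k$, and Stirling's formula gives the order of $V_k$. If $V_m=M_m$, it follows that
$$
m\log(eb)=\log\bigl(M_m(m+1)^{3/2}\bigr)+O(1),
$$
with an absolute bound on the error. This gives the first part of (11). It also gives $emb=m+m\log(eb)+o(1)$, which implies the second part. ∎

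The next proposition measures the effect of horizons that may be very short.

**Proposition 2.3.** *Suppose that $\alpha:=A(0)>0$. Let $\gamma\ge0$, and put*
$$
\eta=\frac1{\gamma+2},\qquad M_m=\min\Bigl\{m^\gamma,\ \frac{A(\eta m/e)}\alpha\Bigr\}.
$$
*Then $\varepsilon_m(U)\ge\kappa\alpha M_m^{1-1/e}\rho_m$ for all large $m$.*

**Proof.** Note that $M_m\ge1$. Choose $b$ so that $V_m=M_m$. In (9), take $w_0=\alpha$ and $w_j=0$ for $j\ge1$. We claim that, for large $m$, we have $\Phi_k\le A$ on $[0,\infty)$ for all $k\le m$.

Since $\eta(\gamma+3/2)<1$,
$$
V_{\lfloor\eta m\rfloor}\le Km^{\eta(\gamma+3/2)-3/2}\longrightarrow0 .
$$
There are three cases.

- If $k\le\eta m$, log-convexity gives $V_k\le1$, so $\Phi_k\le\alpha\le A$.
- If $k>\eta m$ and $t\le\eta m/e$, then $\Phi_k(t)\le\alpha t^k/k!\le\alpha(et/k)^k\le\alpha$.
- If $t>\eta m/e$, log-convexity gives $\Phi_k(t)\le\alpha V_k\le\alpha M_m\le A(t)$.

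This proves the claim. Induction using (2) now gives $h_m\ge\Phi_m$ on $[0,\infty)$. By (1), $\varepsilon_m(U)\ge\alpha M_me^{-mb}$, and (11) completes the proof. ∎

Horizons that may be very long act through the terms $\Delta_k(0)$ in (2).

**Lemma 2.3.** *Let $\alpha>0$, and let $d_1,d_2,\ldots\ge0$ satisfy $\sum_kke^kd_k=\infty$. Define, for $t\ge0$,*
$$
\psi_0=0,\qquad \psi_k(t)=\min\Bigl\{\alpha,\ d_k+\int_0^t\psi_{k-1}\Bigr\}.
$$
*Then $\rho_m^{-1}\int_0^\infty e^{-t}\psi_m(t)\,dt\to\infty$.*

**Proof.** Fix $R>0$. There is a finitely supported sequence with $w_0=0$ and $0\le w_j\le d_j$ such that
$$
\sum_je^jw_j\le\frac\alpha2,\qquad Z:=\sum_j(j+1)e^jw_j\ge R .
$$
Indeed, take an integer $J\ge2R/\alpha$. If $\sum_{j\ge J}e^jd_j>\alpha/2$, choose $w$ supported on $j\ge J$ with $\sum_je^jw_j=\alpha/2$. Otherwise, take $w_j=d_j$ on a sufficiently long interval starting at $J$.

Choose $b$ so that $V_m=\alpha/(2Z)$, and let $m$ be large. By (11), $b\ge1/e$ and $b\to1/e$. Formula (10) gives
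$$
\frac{V_{j,k}}{V_k}=(j+1)\frac{k!}{(k-j)!\,((k+1)b)^j}\le(j+1)e^j .
$$
For $k=m$ and fixed $j$, this ratio converges to $(j+1)e^j$. Hence $F_k\le ZV_k$ for every $k$, and $F_m\to\alpha/2$.

We next show that $F_k\le\alpha$ for all $k\le m$. By (11), $(eb)^{\lceil\sqrt m\rceil}\to1$, so $V_{\lceil\sqrt m\rceil}\to0$. For $\sqrt m\le k\le m$, log-convexity therefore gives $F_k\le ZV_m=\alpha/2$. For $k<\sqrt m$, the inequality in (10) gives
$$
V_{j,k}\le b^{k-j}e^k\le e^j(eb)^k\le2e^j ,
$$
and again $F_k\le\alpha$.

Induction now gives $\psi_k\ge\Phi_k$ for $k\le m$. By (11),
$$
\liminf_{m\to\infty}\rho_m^{-1}\int_0^\infty e^{-t}\psi_m\,dt\ge\kappa\alpha\,(R/\alpha)^{1/e}.
$$
Since $R$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2.1.** The normalization gives $\alpha=A(0)>0$. Propositions 2.2 and 2.3 give the orders in parts 1 and 3, with $\gamma=0$ in part 1.

If $E[U^{-1}]=\infty$, apply Proposition 2.3 with $\gamma=1$. Then $M_m\to\infty$, so $\varepsilon_m(U)/\rho_m\to\infty$. If $L=\infty$, then (6) allows us to apply Lemma 2.3 with $d_k=\Delta_k(0)$. By (2), $h_k\ge\psi_k$ on $[0,\infty)$, and the same conclusion follows.

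The case $U=1$ gives $\varepsilon_m\asymp\rho_m$. Also, $\rho_{m+r}/\rho_m\asymp e^{-r/e}$ uniformly for $0\le r\le m$. Thus, in parts 1 and 3,
$$
\frac{\varepsilon_{m+r}(U)}{\varepsilon_m}\asymp m^{\gamma(1-1/e)}e^{-r/e},\qquad 0\le r\le m,
$$
which gives the assertions about $r_m(U)$. In part 2, the ratio on the left tends to infinity for each fixed $r$, so $r_m(U)\to\infty$. ∎

**Corollary 2.1.** *We have $\varepsilon_m\asymp\rho_m$ and $C_m=m/e+\frac3{2e}\log(m+1)+O(1)$.*

**Proof.** The first assertion was just proved. It gives a fixed $J$ such that $\varepsilon_{m-1+J}\le\varepsilon_{m-1}/2$ for all $m$. The differences $\varepsilon_{k-1}-\varepsilon_k=e^{-C_k}$ decrease in $k$. Hence $\varepsilon_{m-1}/(2J)\le e^{-C_m}\le\varepsilon_{m-1}$, and we take logarithms. ∎

### 2.5 Moment conditions

**Theorem 2.4.**

1. *For every $U$, condition $(\mathrm M_1)$ implies that $r_m(U)$ is bounded, and boundedness implies $(\mathrm M_{1/2})$.*
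2. *If $f$ is unimodal, then $r_m(U)$ is bounded if and only if $(\mathrm M_1)$ holds.*
3. *If $\log U$ takes values in $\{2,4,8,\ldots\}$, then $r_m(U)$ is bounded if and only if $(\mathrm M_{1/2})$ holds.*

By (5), the exponent $1$ comes from acting greedily below time $0$. The exponent $1/2$ comes from being told the horizon at time $0$. To quantify the latter, put
$$
\ell_k^\circ(x):=\int_0^xe^{-t}h_k^\circ(t)\,dt .
$$
This is the least probability, with $k$ rights, that an interval of known length $x$ is nonempty and its last point is missed.

**Lemma 2.4.** *For $q\in\{0,1\}$ and uniformly in $x\ge1$,*
$$
\Sigma_q(x):=\sum_{k\ge0}(k+1)^qe^k\ell_k^\circ(x)\asymp x^{q-1/2}e^{(e-1)x}.
$$

**Proof.** By (4), $h^\circ_k(t)$ is the volume of $\{0\le t_1\le\cdots\le t_k\le t:t_i\le C_i\}$. Let $N_t=\#\{i:T_i\le t\}$, and let $B_t$ be the event that $T_i\le C_i$ for all $i\le N_t$. Then $P(N_t=k,B_t)=e^{k-et}h_k^\circ(t)$. Hence
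$$
\Sigma_q(x)=\int_0^xe^{(e-1)t}\,E[(N_t+1)^q;B_t]\,dt .
$$
It suffices to show that the expectation has order $(1+t)^{q-1/2}$.

For the lower bound, note that $1=h_i^\circ(C_i)\le C_i^i/i!$, so $C_i\ge i/e$. Let $n=\lfloor et\rfloor$, and let $\sigma$ be the first $i$ with $T_i>i/e$. On $\{\sigma>n\}$ we have $N_t\ge n$. The event $B_t$ also holds there, because $C_i>t$ for $i>n$. With $b=1/e$, Lemma 2.2 gives
$$
P(\sigma=i)=e^{-1}V_{i-1}\asymp i^{-3/2}.
$$
Thus $P(\sigma>n)\ge\kappa/\sqrt{n+1}$, which proves the lower bound.

For the upper bound, let $n=\lfloor t\rfloor$. The event $\{N_t<n\}$ contributes at most
$$
(1+t)\,e^tE[e^{-N_t}]=(1+t)e^{-(e-2)t}.
$$
On $B_t\cap\{N_t\ge n\}$ we have $T_i\le C_i$ for all $i\le n$. By Corollary 2.1 and Lemma 2.1, the latter event has probability at most $K/\sqrt{n+1}$. Given $T_1,\ldots,T_n$, the conditional mean of $N_t+1$ is at most $n+1+et$. This proves the upper bound. ∎

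**Proof of Theorem 2.4.** The conditions $(\mathrm M_\theta)$ are invariant under scaling, so we may assume $P(U\ge1)>0$.

*Part 1.* Sufficiency follows from (5) and Theorem 2.1. For necessity, revealing $Y$ can only reduce the loss, so $\ell_k\ge E[\ell_k^\circ(\log^+U)]$. By Lemma 2.4,
$$
L\ge\kappa\,E\bigl[U^{e-1}\sqrt{\log U};\ U\ge e\bigr].
$$
Theorem 2.1 now gives $(\mathrm M_{1/2})$.

*Part 2.* For bounded $U$, the two moment conditions coincide. If $U$ is unbounded, then $A>0$ everywhere, and we scale so that $f$ is nondecreasing on $(-\infty,0]$.

On this half-line, $\mathcal IA(t)=\int_{-\infty}^te^sf(s)\,ds\le A(t)$, and hence $\mathcal I^kA\le A$ for every $k$. Induction using (2) gives $h_k\ge\mathcal I^kA$ there. Consequently,
$$
\Delta_k(0)\ge\mathcal I^kA(0)=E\Bigl[U^{-1}\frac{(\log^+U)^k}{k!}\Bigr],\qquad k\ge1. \tag{12}
$$
Since $\ell_{k-1}\ge\Delta_k(0)$,
$$
L\ge\sum_{k\ge1}ke^{k-1}\Delta_k(0)\ge E[U^{e-1}\log^+U].
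$$
Thus boundedness implies $(\mathrm M_1)$.

*Part 3.* Put $x_0=0$, and for $i\ge1$ put $x_i=2^i$ and $\pi_i=P(\log U=x_i)$. The interval $(-x_i,-x_{i-1})$ has length $y_i\in[x_i/2,x_i]$. On this interval,
$$
f(t)=\omega_ie^{-(t+x_i)},\qquad \omega_i:=\sum_{l\ge i}\pi_le^{x_i-x_l}.
$$
On each such interval, use the optimal known-horizon rule for the horizon $-x_i$. If the interval is entered with $r$ rights, the expected sum of $f$ over its rejected points is $\omega_i\ell_r^\circ(y_i)$.

Let $X_i$ be the number of points in $(-x_{i-1},0)$. If we start with $k$ rights at time $0$, then $r\ge(k-X_i)^+$. Since $\ell_r^\circ$ is nonincreasing in $r$ and is at most one,
$$
L\le\sum_i\omega_i\,E\sum_{k\ge0}(k+1)e^k\ell^\circ_{(k-X_i)^+}(y_i)
\le\sum_i\omega_i\,E\Bigl[e^{X_i}\bigl(X_i+X_i\Sigma_0(y_i)+\Sigma_1(y_i)\bigr)\Bigr].
$$
We have $E[e^{X_i}]=e^{(e-1)x_{i-1}}$ and $E[X_ie^{X_i}]=ex_{i-1}e^{(e-1)x_{i-1}}$. By Lemma 2.4, the last expectation is at most $K\sqrt{x_i}\,e^{(e-1)x_i}$. Therefore
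$$
L\le K\sum_l\pi_le^{-x_l}\sum_{i\le l}\sqrt{x_i}\,e^{ex_i}\le K\,E\bigl[U^{e-1}\sqrt{\log U}\bigr].
$$
Theorem 2.1 shows that $(\mathrm M_{1/2})$ is sufficient, and part 1 shows that it is necessary. ∎

### 2.6 Threshold rules

**Theorem 2.5.** *If $(\mathrm M_1)$ holds, then $\varepsilon^{\rm thr}_m(U)\asymp\varepsilon_m$. Otherwise, $\varepsilon^{\rm thr}_m(U)/\varepsilon_m\to\infty$.*

**Proof.** Scale so that $\alpha=A(0)>0$. With greedy continuation, the rule of Proposition 2.2 is a threshold rule. Together with (5) and $\varepsilon_m^{\rm thr}(U)\ge\varepsilon_m(U)$, this proves the first assertion. If $E[U^{-1}]=\infty$, the second assertion follows from Theorem 2.1.

It remains to treat $E[U^{e-1}\log^+U]=\infty$. Fix $J\ge1$, and consider any threshold rule with $m>J$ rights.

*Case 1: $c_J<0$.* On $[0,\infty)$ we have $H_J=A\ge\alpha$ and $H_k(t)\ge\min\{\alpha,\int_0^tH_{k-1}\}$. By (4) and induction, $H_{J+k}\ge\alpha h_k^\circ$ there. The miss probability is therefore at least
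$$
\alpha\varepsilon_{m-J}\ge\kappa\alpha e^{J/e}\rho_m .
$$

*Case 2: $c_J\ge0$.* We always have $H_k(t)\ge\min\{A(t),\int_{t-1}^tH_{k-1}\}$. Induction gives $H_k(t)\ge A(t-k)$. Since $c_{J+k}\ge0$, we also have $H_{J+k}=\mathcal I^kH_J$ on $(-\infty,0]$. Thus, for $k\ge1$,
$$
H_{J+k}(0)\ge d_k:=E\Bigl[U^{-1}\frac{((\log U-J)^+)^k}{k!}\Bigr].
$$
These numbers satisfy
$$
\sum_kke^kd_k=e^{1-eJ}E\bigl[U^{e-1}(\log U-J)^+\bigr]=\infty .
$$
For $t\ge0$ we have $H_{J+k}(t)\ge\min\{\alpha,d_k+\int_0^tH_{J+k-1}\}$. Hence $H_m\ge\psi_{m-J}$, with $\psi$ as in Lemma 2.3. The functions $\psi_k$ do not depend on the thresholds. So the miss probability divided by $\rho_m$ tends to infinity, uniformly over the rules in this case.

The two cases give $\liminf_m\varepsilon_m^{\rm thr}(U)/\rho_m\ge\kappa\alpha e^{J/e}$. Let $J\to\infty$. ∎

**Example 1.** Let
$$
P(\log U=2^i)\ \propto\ 2^{-i}\exp\{-(e-1)2^i\},\qquad i\ge1 .
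$$
Then $(\mathrm M_{1/2})$ holds and $(\mathrm M_1)$ fails. Theorems 2.1, 2.4 and 2.5 give
$$
\varepsilon_m(U)\asymp\varepsilon_m,\qquad \frac{\varepsilon_m^{\rm thr}(U)}{\varepsilon_m(U)}\longrightarrow\infty .
$$
A bounded number of extra selections compensates for this horizon. No bounded number does so within the class of threshold rules.

## 3 Applications: Random-Horizon Odds Problems

### 3.1 Independent Bernoulli trials

Let $I_1=1$, and let $I_2,I_3,\ldots$ be independent Bernoulli variables with $q_i:=P(I_i=0)>0$. Let $N_0$ be an independent random positive integer. Write $P^{[m]}(\mathrm{win})$ for the optimal probability of selecting the last success among $I_1,\ldots,I_{N_0}$ with $m$ rights.

Put $Q_n=\prod_{i=2}^nq_i$. In the secretary problem, $q_i=1-1/i$ and $Q_n=1/n$. The first part of the next lemma is Ano's block comparison [3, Lemma 3.4], applied with a random endpoint.

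**Lemma 3.1.** *We have $1-P^{[m]}(\mathrm{win})\le\varepsilon_m(1/Q_{N_0})$. In the secretary problem, if $N_0^{(N)}/N$ converges in distribution to $U\in(0,\infty)$, then for every fixed $m$,*
$$
P_N^{[m]}(\mathrm{win})\longrightarrow1-\varepsilon_m(U).
$$

**Proof.** Let $D_1=(0,\infty)$, and let $D_i=(\log Q_i,\log Q_{i-1}]$ for $i\ge2$. The occupancy indicators of these blocks have the law of $(I_i)$.

On observing $I_i$, generate the Poisson points in $D_i$ from their conditional law given the occupancy. Select trial $i$ if a given Poisson rule selects a point in $D_i$. For $Y=\log Q_{N_0}$, the target lies in the last nonempty block among $D_1,\ldots,D_{N_0}$. Hence the discrete rule wins whenever the Poisson rule does. This proves the inequality.

Conversely, take a rule for the secretary problem. For $i\ge2$, select the first inspected point of $D_i$ whenever that rule selects the success $i$. This Poisson rule wins whenever the discrete rule does, unless the last nonempty block contains more than one point. Given $N_0=n$, that block is $D_i$ with probability $1/n$. It then contains more than one point with probability at most $1/i$. Therefore
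$$
0\le\varepsilon_m(N_0)-\bigl(1-P^{[m]}(\mathrm{win})\bigr)\le E\Bigl[\frac{1+\log N_0}{N_0}\Bigr],
$$
and the right side tends to zero along the given sequence.

Finally, let $f_N$ be the function $f$ for $N_0^{(N)}/N$. Weak convergence gives $f_N\to f$ almost everywhere, and Scheffé's lemma gives $\|f_N-f\|_1\to0$. The expected rewards of any rule under $f_N$ and $f$ differ by at most $\|f_N-f\|_1$. Scale invariance completes the proof. ∎

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. For trials and a horizon as above, let $u_0>0$ and $U=1/(u_0Q_{N_0})$. Then, for every $m\ge1$,*
$$
P^{[m]}(\mathrm{win})\ge1-K\,E\bigl[U^{-1}+U^{e-1}\log^+U\bigr]\Bigl(1-\sum_{k=1}^me^{-C_k}\Bigr).
$$
*This guarantee holds for a randomized rule that depends only on $m$, $u_0$ and $(q_i)$.*

**Proof.** Apply Proposition 2.2 with $\gamma=0$, $A_*=E[U^{-1}]$ and greedy continuation. Then use (5) and Corollary 2.1. The resulting thresholds do not depend on the law of $U$. Translate them by $-\log u_0$ and apply the construction in Lemma 3.1. ∎

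In the secretary problem, $u_0$ can be read as a guess of the number of candidates. One rule then has miss probability at most
$$
K\Bigl(\frac{u_0}n+\Bigl(\frac n{u_0}\Bigr)^{e-1}\log^+\frac n{u_0}\Bigr)\varepsilon_m
$$
simultaneously for every true number $n$.

### 3.2 Particular horizon distributions

We now take the secretary trials and use the limits provided by Lemma 3.1. Laws that charge zero are conditioned to be positive, which does not affect these limits.

**Uniform distribution.** Let $N_0$ be uniform on $\{1,\ldots,N\}$. Ano [3, Theorem 3.5] constructs constants $2=\widehat C_1<\widehat C_2<\cdots$ with two properties. The $k$th optimal threshold divided by $N$ tends to $e^{-\widehat C_k}$, and the optimal value tends to $\widehat p_m=\sum_{k\le m}\widehat C_ke^{-\widehat C_k}$.

**Theorem 3.2.** *Let $U$ be uniform on $(0,1)$. As $m\to\infty$,*
$$
1-\widehat p_m\asymp m^{1-5/(2e)}e^{-m/e},\qquad
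\widehat C_m=\frac me+\frac5{2e}\log m+O(1),
$$
*and*
$$
r_m(U)=(e-1)\log m+O(1).
$$

**Proof.** Lemma 3.1 gives $1-\widehat p_m=\varepsilon_m(U)$. For the rescaled variable $eU$, we have $A(t)=e^{-1}(t+1)^+$, and $L<\infty$ by (5). Theorem 2.1 with $\gamma=1$ gives the first and last assertions.

The increments $\widehat C_ke^{-\widehat C_k}$ decrease in $k$. The argument of Corollary 2.1 therefore gives $\widehat C_me^{-\widehat C_m}\asymp1-\widehat p_m$. Taking logarithms,
$$
\widehat C_m-\log\widehat C_m=\frac me+\Bigl(\frac5{2e}-1\Bigr)\log m+O(1).
$$
It follows that $\log\widehat C_m=\log m+O(1)$, which proves the remaining assertion. ∎

**Geometric distribution.** As the mean tends to infinity, the scaling limit is exponential. Here $A(t)=\int_{e^{-t}}^\infty u^{-1}e^{-u}\,du\sim t$, and $L<\infty$ by (5). The miss probability has the same order as in the uniform case, and again $r_m(U)=(e-1)\log m+O(1)$.

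**Poisson and negative binomial distributions.** A Poisson horizon with growing mean has a constant scaling limit, so its price is zero. A negative binomial horizon with fixed integer shape at least two and growing mean has a gamma limit of the same shape. This limit satisfies $(\mathrm M_1)$, so its price is bounded.

**Pareto distribution.** Let $P(U>u)=u^{-a}$ for $u\ge1$, where $a>0$. By Theorem 2.4, the price is bounded exactly when $a>e-1$. Below this index it grows linearly.

**Proposition 3.3.** *Let $0<a<e-1$, and put $s=1+a$ and $b=(\log s)/s$. For the Pareto law and every $m\ge1$,*
$$
a(1-\log s)\,e^{-mb}\le\varepsilon_m(U)\le e^{-mb}.
$$
*Consequently,*
$$
r_m(U)=\Bigl(\frac{s}{e\log s}-1\Bigr)m+O(\log m),
$$
*and the coefficient of $m$ is positive.*

**Proof.** Here $A(t)=\alpha e^{s(t\wedge0)}$ with $\alpha=a/s$. For the upper bound, set every threshold equal to $mb$. Then $H_m(t)=\mathcal I^mA(t)\le\alpha s^{-m}e^{st}$ for $t\le mb$. Since $e^{smb}=s^m$, the miss probability is at most $(\alpha/a+\alpha)e^{-mb}=e^{-mb}$.

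For the lower bound, $f$ increases on $(-\infty,0]$, so (12) gives $\Delta_k(0)\ge\alpha s^{-k}$. Take $w_j=\alpha s^{-j}$ in (9). The inequality in (10) gives $F_k\le\alpha s^{-k}e^{skb}=\alpha$. Hence (2) yields $h_m\ge\Phi_m$ on $[0,\infty)$.

By the equality in (10),
$$
F_m=\alpha s^{-m}\sum_{i=0}^m\Bigl(1-\frac i{m+1}\Bigr)\frac{((m+1)\log s)^i}{i!}\ge\alpha s(1-\log s).
$$
For the last step, we extended the sum over all $i\ge0$; the added terms are nonpositive. Thus $\varepsilon_m(U)\ge F_me^{-mb}\ge a(1-\log s)e^{-mb}$.

The formula for the price follows from $\varepsilon_m\asymp\rho_m$. Its coefficient is positive because $b<1/e$. ∎
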